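\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\sumg}{\sum_{g=1}^G}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title{Robust Inference for Clustered Data:\\ A Short Proof by Characteristic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chiang, Sasaki and Wang study regressions whose cluster scores are attracted to a stable law of index $\alpha\in(1,2]$. Their main theorems state that the cluster-robust $t$-statistic is asymptotically normal exactly when $\alpha=2$, and that a score bootstrap drawing $b=o(G)$ of the $G$ clusters is valid for every such $\alpha$. We give a short proof based on a Gaussian identity and a variance bound for characteristic functions. It treats all $\alpha$ together and quotes no limit theorem for self-normalized sums or for the bootstrap. The printed statements need two repairs: the resampled scores must be centered, and a weak side condition is needed when there are several regressors. Counterexamples show that neither repair can be omitted.
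\end{abstract}

\section{Introduction}

Applied researchers use cluster-robust (CR) standard errors when observations in the same group may be dependent. The usual justification, as in Liang and Zeger (1986), is a central limit theorem for the cluster scores, which may fail when a few clusters are very large.

Chiang, Sasaki and Wang (2025, henceforth CSW) assume only attraction to a stable law of index $\alpha\in(1,2]$. Their Theorem~1 says that the CR $t$-statistic is asymptotically normal if and only if $\alpha=2$. Their Theorem~2 says that a cluster score (CS) bootstrap gives valid critical values for all such $\alpha$. The proof separates three cases: $\alpha<2$, $\alpha=2$ with finite variance, and $\alpha=2$ with infinite variance. It imports the series representation of LePage, Woodroofe and Zinn (1981), the characterization of Gin\'e, G\"otze and Mason (1997), and the bootstrap theorems of Arcones and Gin\'e (1991) and Cs\"org\H{o} (1992).

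We replace these four results by two elementary observations. Let $\xi$ have characteristic function $\varphi$, and let $Z\sim\N(0,1)$. The first observation is
\begin{equation}\label{eq:gauss}
\E\, e^{it\xi-s^2\xi^2/2}=\E\,\varphi(t+sZ).
\end{equation}
It turns the assumed limit of a sum into the joint limit of the sum and the sum of squares, without any analysis of tails. The second is that the empirical characteristic function $\hat\varphi$ of $G$ independent copies of $\xi$ satisfies
\begin{equation}\label{eq:bound}
\E\,\big|\hat\varphi(t)^b-\varphi(t)^b\big|^2\le b/G
\end{equation}
for every distribution and every $t$. It carries any weak limit theorem for i.i.d.\ sums over to the bootstrap.

The two theorems cannot be proved verbatim, because both are false as printed. The bootstrap estimator of CSW lacks a centering term and fails even for a sample mean with bounded clusters (Appendix~\ref{app:center}). With several regressors, their assumption also admits a borderline case in which the $t$-statistic has no limit law (Appendix~\ref{app:side}). We restore the centering and exclude that case by Assumption~\ref{as:side}, which is automatic in the scalar setting where CSW carry out their proof. The range of $\alpha$, the conditions on the resampling scheme, and the conclusions are theirs. We do not revisit their results on the wild bootstrap, the data-driven choice of $b$, or uniformity.

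\medskip
\noindent{\bf Relation to the Literature:}
The limit law of a self-normalized sum is due to Logan, Mallows, Rice and Shepp (1973). From them we take the idea of integrating a joint transform over its scale to obtain a logarithm. Fourier--Laplace transforms are also the main tool of Matsui, Mikosch and Wintenberger (2023, 2026), who start from regularly varying tails with $\alpha<2$. The Gaussian multiplier in \eqref{eq:gauss} is a classical device, and we recall similar multipliers from that line of work. Egger, Ji and Wang (2026), in a related study of gravity models, prove continuity of the limit law by isolating one point of a Poisson series. We use an intersection property of parabolas instead. Gin\'e, G\"otze and Mason (1997) and Li, Liu, Shao, Shi and Xu (2026) characterize normal limits without assuming a domain of attraction. That problem is much harder than the one needed here.

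That a bootstrap with $b=o(G)$ reproduces the limit laws of sums is well known; see Arcones and Gin\'e (1989, 1991), Cuesta-Albertos and Matr\'an (1998), and del Barrio, Janssen and Pauly (2013). Inequality \eqref{eq:bound}, which we have not seen in print, is a with-replacement analogue of the $U$-statistic bound of Hoeffding (1948). Bounds of that type underlie subsampling (Politis and Romano, 1994). Working with two replicates to avoid conditional limits goes back to Hoeffding (1952); see B\"ucher and Kojadinovic (2019). Resampling scores evaluated at an estimate is standard (Hu and Kalbfleisch, 2000; Kline and Santos, 2012).

\section{The Model}\label{sec:model}

Cluster $g\in\{1,\dots,G\}$ has $N_g$ observations, stacked as $Y_g=X_g\theta+U_g$. Put $H_g=X_g'X_g$ and $S_g=X_g'U_g$. Exogeneity is used only through $\E[S_g]=0$. With $\hat Q=G^{-1}\sum_gH_g$, the OLS estimator is $\hat\theta=\theta+\hat Q^{-1}G^{-1}\sum_gS_g$. For a unit vector $r$, let $\delta=r'\theta$, $\hat\delta=r'\hat\theta$ and $\hat v=\hat Q^{-1}r$. The CR $t$-statistic is
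\[
T_G=\frac{\hat\delta-\delta}{\hat\sigma},\qquad
\hat\sigma^2=\frac1{G^2}\sumg\big\{\hat v'X_g'(Y_g-X_g\hat\theta)\big\}^2 .
\]
A statistic is set to zero when it is undefined. This will happen with vanishing probability. Our first assumption is that of CSW.

\begin{assumption}\label{as:csw}
The pairs $(H_g,S_g)$ are i.i.d., $0<\E[N_g]<\infty$, and $\hat Q\pto Q$ with $Q$ positive definite. Let $v=Q^{-1}r$. For some $\alpha\in(1,2]$, the variable $\xi_g=v'S_g$ and every $u_1'H_gu_2$ with $\|u_1\|=\|u_2\|=1$ are attracted to non-degenerate $\alpha$-stable laws.
\end{assumption}

By the textbook description of domains of attraction (Fact~\ref{f:stable} in Appendix~\ref{app:facts}), $Q=\E[H_g]$, and there is a sequence $a_n\to\infty$, regularly varying with index $1/\alpha$, such that
\begin{equation}\label{eq:stable}
\E\exp\Big(\frac{it}{a_n}\sum_{g=1}^n\xi_g\Big)\to e^{-\psi(t)},
\qquad \psi(t)=\overline{\psi(-t)}=\kappa t^\alpha\ \ (t\ge0),\qquad \Re\kappa>0 .
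\end{equation}
Each entry of $H_g-Q$ satisfies the same statement with its own $\kappa$ and norming sequence. Let $c_n$ be the maximum of these sequences and $a_n$.

\begin{assumption}\label{as:side}
Either $\E\|S_g\|^p<\infty$ for some $p>1$, or $c_n=O(a_n)$.
\end{assumption}

\begin{remark}[Scope of Assumption~\ref{as:side}]
The first alternative follows from Assumption~\ref{as:csw} when $\theta$ is scalar. It also follows in any dimension if Assumption~\ref{as:csw} holds for each coefficient of $\theta$. The proof in CSW takes $\theta$ to be scalar, and it uses the second alternative when it treats $a_G^{-2}\sum_gH_g^2$ as $O_p(1)$. $\blacktriangle$
\end{remark}

\section{Fragility of Normal Critical Values}

\begin{theorem}[Limit of the $t$-statistic]\label{th:iff}
Under Assumptions~\ref{as:csw} and~\ref{as:side}, $T_G$ converges in distribution to a law with a continuous distribution function $J^*$. This law is $\N(0,1)$ if and only if $\alpha=2$.
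\end{theorem}

The proof is in Appendix~\ref{app:th1}. Appendix~\ref{app:normal} adds that for $\alpha<2$ the limit is not normal with any mean or variance. The probabilistic content of the theorem is the following lemma, proved in Appendix~\ref{app:l1}.

\begin{lemma}\label{l:limit}
Let $\xi_g$ be i.i.d.\ and satisfy \eqref{eq:stable} for some $\alpha\in(0,2]$ and $a_n\to\infty$. Then:
\begin{enumerate}
\item[(i)] $(A_n,B_n):=\big(a_n^{-1}\sum_{g\le n}\xi_g,\ a_n^{-2}\sum_{g\le n}\xi_g^2\big)\dto(A,B)$, where $B>0$ a.s.\ and
\begin{equation}\label{eq:transform}
\E\,e^{itA-s^2B/2}=e^{-\E\psi(t+sZ)}\qquad(s,t\in\R);
\end{equation}
\item[(ii)] $T=A/\sqrt B$ has no atoms;
\item[(iii)] $T\sim\N(0,1)$ if and only if $\alpha=2$.
\end{enumerate}
\end{lemma}

\section{The Cluster Score Bootstrap}

\subsection{The Method}

For $j=1,\dots,M$, independently of each other and of the data, draw $b$ cluster indices uniformly with replacement. Let $w_g^j$ be the number of times $g$ is drawn. Given a centering point $\tilde\theta$, define
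\begin{equation}\label{eq:boot}
\begin{aligned}
\hat\theta_{b,j}&=\tilde\theta+\hat Q^{-1}\frac1b\sumg w_g^jX_g'(Y_g-X_g\tilde\theta),\\
\hat\sigma_{b,j}^2&=\frac1{b^2}\sumg w_g^j\big\{r'\hat Q^{-1}X_g'(Y_g-X_g\hat\theta_{b,j})\big\}^2,
\qquad T_j^*=\frac{r'\hat\theta_{b,j}-\hat\delta}{\hat\sigma_{b,j}} .
\end{aligned}
\end{equation}
Let $\hat L_{G,b}$ be the empirical distribution function of $T_1^*,\dots,T_M^*$. The critical value is $\hat q(1-\gamma)=\inf\{t:\hat L_{G,b}(t)\ge1-\gamma\}$.

The formula printed in CSW is \eqref{eq:boot} with $\tilde\theta=0$. The repair is to take $\tilde\theta=\hat\theta$, which still inverts only the full-sample matrix. The proof in CSW actually works with a \emph{refitted} version, in which $b^{-1}\sum_gw_g^jH_g$ replaces $\hat Q$ throughout \eqref{eq:boot}, so that $\tilde\theta$ cancels. We cover that version too.

\subsection{Theoretical Properties}

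\begin{theorem}[Validity of the CS bootstrap]\label{th:boot}
Let Assumptions~\ref{as:csw} and~\ref{as:side} hold, and let $b\to\infty$, $b/G\to0$ and $M\to\infty$. Use \eqref{eq:boot} with $\tilde\theta=\hat\theta$ or $\tilde\theta=\theta$, or use the refitted version. Then
\[
\sup_{t\in\R}|\hat L_{G,b}(t)-J^*(t)|\pto0
\quad\text{and}\quad
P\big(T_G\le\hat q(1-\gamma)\big)\to1-\gamma\quad\text{for all }\gamma\in(0,1).
\]
\end{theorem}

The choice $\tilde\theta=\theta$ shows that the printed procedure is valid when $\theta=0$. The proof is in Appendix~\ref{app:th2}. Its only resampling tool is the next lemma, proved in Appendix~\ref{app:l2}. Here and below, limits and stochastic orders refer to the joint law of the data and the draws.

\begin{lemma}\label{l:boot}
Let $D_1,\dots,D_G$ be i.i.d., let $b\le G$, and let $f$ be a measurable $\R^k$-valued function that may depend on $G$. Put $W=\sum_{g\le b}f(D_g)$ and $W_j^*=\sum_{g\le G}w_g^jf(D_g)$. For every $t\in\R^k$,
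\[
\E\,\Big|\E\big[e^{it'W_j^*}\mid D_1,\dots,D_G\big]-\E\,e^{it'W}\Big|^2\le b/G .
\]
Hence, if $b/G\to0$ and $W$ converges in distribution, then $(W_1^*,W_2^*)$ converges in distribution to two independent copies of the limit.
\end{lemma}

\begin{remark}[Subsampling]
For draws without replacement, the conditional expectation above is a $U$-statistic of degree $b$ whose kernel has modulus one. Its variance is at most $b/G$ (Hoeffding, 1948). Lemma~\ref{l:boot} and Theorem~\ref{th:boot} therefore hold for score subsampling as well. $\blacktriangle$
\end{remark}

\section{Summary}

Averaging the stable exponent over a Gaussian shift gives the limit law of the CR $t$-statistic. Homogeneity of that exponent shows that the law is continuous and decides when it is normal. The bound $b/G$ then transfers both the limit and the remainder estimates to the bootstrap. In applications, the CS bootstrap should be computed from scores centered at the OLS estimate.

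\appendix
\section*{Appendix}

\section{Omitted Details}

This section justifies the two repairs and adds a complement to Theorem~\ref{th:iff}. The proofs in Appendix~\ref{app:proofs} do not depend on it.

\subsection{Failure of the Uncentered Bootstrap}\label{app:center}

Let the only regressor be the constant $1$, let $N_g$ be uniform on $\{1,3\}$, and let the errors be i.i.d.\ $\N(0,1)$ and independent of $N_g$. Both assumptions hold with $\alpha=2$, so $J^*$ is the standard normal distribution function $\Phi$.

Take $\tilde\theta=0$ and put $y_g=S_g+\theta(N_g-2)$, which has mean zero and variance $2+\theta^2$. Then
\begin{align*}
\sqrt b\,\hat Q(\hat\theta_{b,j}-\hat\theta)&=b^{-1/2}\sum_gw_g^jy_g+O_p\big(\sqrt{b/G}\big),\\
b\,\hat Q^2\hat\sigma_{b,j}^2&=b^{-1}\sum_gw_g^j\{S_g-N_g(\hat\theta_{b,j}-\theta)\}^2 .
\end{align*}
Lemma~\ref{l:boot} transfers the central limit theorem and the law of large numbers to these sums. The first line tends to $\N(0,2+\theta^2)$, independently for $j=1,2$, and the second tends to $\E[S_g^2]=2$. By Step~2 of Appendix~\ref{app:th2}, $\hat L_{G,b}$ converges to the distribution function of $\N(0,1+\theta^2/2)$. For $\theta=4$, the limiting critical values are three times the correct ones.

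The proof in CSW exchanges the uncentered and refitted estimators because they agree up to a factor $1+o_p(1)$. The exchange requires their difference to be $o_p(a_b/b)$, which fails here.

\subsection{Assumption~\ref{as:side} Cannot Be Dropped}\label{app:side}

Let $\omega(x)=\sin\log\log\log x$. The function $\ell(x)=(\log x)^{4+2\omega(x)}$ is slowly varying and eventually increasing. Take independent variables $V_1,V_2,\zeta,\eta,R$, with $V_1,V_2$ uniform on $[1,2]$, $\zeta\sim\N(0,1)$, and $\eta,R$ symmetric with
\[
P(|\eta|>x)\sim\frac1{x\log^2x},\qquad \E[R^2;|R|\le x]\sim\ell(x).
\]
Both $\eta$ and $R$ are integrable. Let $N_g=2$ and $r=(1,0)'$, and generate i.i.d.\ clusters from
\[
H=\begin{pmatrix}V_1+|R|&R\\R&V_2+|R|\end{pmatrix},\qquad X=H^{1/2},\qquad U=H^{-1/2}(\zeta,\eta)'.
\]
Then $\E[U|X]=0$, $S=(\zeta,\eta)'$, $Q$ is a multiple of the identity, and $v'S$ is normal. Each $u_1'Hu_2$ is either bounded and non-degenerate or has truncated second moment asymptotic to a positive multiple of $\ell$. So Assumption~\ref{as:csw} holds with $\alpha=2$.

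By Fact~\ref{f:example}, Lemma~\ref{l:limit} applies to $R$ with limit $(Z,1)$ and norming $\rho_G=\sqrt G(\log G)^{2+\omega(G)+o(1)}$. It also applies to $\eta$, with index $1$, norming $d_G=G/\log^2G$, and a limit $(A,B)$ independent of $Z$.

Let bars denote sample means. The vector $\hat v$ is a positive multiple of $u=(\hat Q_{22},-\bar R)'$. For $e=\hat\theta-\theta$, both $\bar R$ and $e_1$ are $O_p(G^{-1/3})$, and the second normal equation reads $\hat Q_{22}e_2=\bar\eta-\bar Re_1$. Hence $u'H_ge=\bar\eta R_g+O_p(G^{-1/3})\|H_g\|$, uniformly in $g$. Since $\sum_g\|H_g\|^2=O_p(\rho_G^2)$,
\[
T_G=\frac{\hat Q_{22}\sum_g\zeta_g-G\bar R\bar\eta}
{\big\{\sum_g(\hat Q_{22}\zeta_g-\bar R\eta_g-\bar\eta R_g)^2\big\}^{1/2}+o_p(\sqrt G)} .
\]
The terms in $\zeta$ have scale $\sqrt G$. The others have scale $\rho_Gd_G/G=\sqrt G(\log G)^{\omega(G)+o(1)}$. Along a subsequence with $\omega(G)\to-1$, we therefore get $T_G\dto\N(0,1)$. Along one with $\omega(G)\to1$, we use $\sum_gR_g\eta_g=O_p(G)=o_p(\rho_Gd_G)$ and get
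\[
T_G\dto\frac{-ZA}{\sqrt{Z^2B+A^2}} .
\]
This variable is almost surely smaller than $|Z|$ in absolute value, so it is not $\N(0,1)$. Thus $T_G$ has no limit law, contrary to both printed theorems.

\subsection{Other Normal Laws}\label{app:normal}

Suppose that $T\sim\N(\mu,\sigma^2)$ in Lemma~\ref{l:limit}. Then $\sigma>0$ by part (ii). The function $h(t)=\E\psi(t+Z)$ is a Gaussian convolution and extends to an entire function. The left side of \eqref{eq:log} below is analytic on $|t|<1/\sigma$. Exponentiate that identity and continue it to $t=-i\tau$, where $\tau\mu\ge0$ and $\lambda=1-\sigma^2\tau^2>0$. This gives
\[
h(-i\tau)=h(0)\,\lambda^{\alpha/2}\exp\Big\{-\alpha\int_0^\infty(e^{s\tau\mu}-1)e^{-\lambda s^2/2}\,\frac{ds}s\Big\}.
\]
The integral is at least $\tau\mu\sqrt{\pi/(2\lambda)}$. Letting $\lambda\downarrow0$, we see that $h$ has a zero of infinite order if $\mu\ne0$, and of order $\alpha/2$ if $\mu=0$. Zeros of a nonzero entire function have finite integer order, so $\alpha=2$.

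\section{Mathematical Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{l:limit}}\label{app:l1}

\begin{proof}
(i) Let $\varphi$ be the characteristic function of $\xi_g$, and put $\psi_n(t)=n\{1-\varphi(t/a_n)\}$. Both $\varphi(t/a_n)^n\to e^{-\psi(t)}$ and $\varphi(t/a_n)\to1$ hold locally uniformly. Taking continuous logarithms gives $\psi_n\to\psi$ locally uniformly.

For $|z|=1$ we have $1-z^2=2(1-z)-(1-z)^2$ and $|1-z|^2=2\Re(1-z)$. Taking expectations with $z=e^{it\xi_g/a_n}$ gives $|\psi_n(2t)|\le4|\psi_n(t)|$. As the $\psi_n$ are uniformly bounded on $[-1,1]$, it follows that $|\psi_n(t)|\le C(1+t^2)$ for all $n$ and $t$.

Identity \eqref{eq:gauss} holds because $e^{-s^2x^2/2}=\E e^{isxZ}$. Together with dominated convergence, it yields
\[
\E\,e^{itA_n-s^2B_n/2}=\Big(1-\frac{\E\psi_n(t+sZ)}n\Big)^n\to e^{-\E\psi(t+sZ)} .
\]
At $t=0$ the limit is $\exp(-|s|^\alpha\,\E|Z|^\alpha\Re\kappa)$. This tends to $1$ as $s\to0$, so $B_n$ is tight, and $A_n$ is tight by \eqref{eq:stable}. Every subsequential limit of $(A_n,B_n)$ satisfies \eqref{eq:transform}, which determines its law by uniqueness of Fourier and Laplace transforms. Letting $s\to\infty$ at $t=0$ gives $P(B=0)=0$.

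\medskip
(ii) The characteristic function of $A$ is integrable. So neither $A$ nor the law $\nu$ of $(A,B)$ has atoms, and in particular $P(T=0)=0$. For $x\ne0$, it suffices to show that the parabola $\Pi=\{(y,z):y^2=x^2z\}$ is $\nu$-null.

By \eqref{eq:transform} and homogeneity of $\psi$, the sum of two independent copies of $(A,B)$ has the law of $(2^{1/\alpha}A,2^{2/\alpha}B)$. This scaling preserves $\Pi$, so
\[
\nu(\Pi)=\int\nu(\Pi-u)\,\nu(du).
\]
Two different translates of $\Pi$ share at most one point, which is a $\nu$-null set. Hence $\nu(\Pi-u)>0$ for at most countably many $u$. Since $\nu$ has no atoms, the integral vanishes.

\medskip
(iii) If $\alpha=2$, then $A\sim\N(0,2\kappa)$, and \eqref{eq:transform} at $t=0$ gives $B=2\kappa$. So $T\sim\N(0,1)$.

For the converse we use Frullani's integral, which can be checked by differentiating in $y$:
\[
\int_0^\infty\big(e^{-xs^\alpha}-e^{-ys^\alpha}\big)\frac{ds}s=\frac1\alpha\log\frac yx\qquad(x>0,\ \Re y>0).
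\]
Put $h(t)=\E\psi(t+Z)$. Then $\Re h>0$, and \eqref{eq:transform} gives $\E e^{istA-s^2B/2}=e^{-s^\alpha h(t)}$ for $s>0$. Whenever $\E|T|<\infty$, Fubini's theorem and the substitution $s\mapsto s\sqrt B$ give
\begin{equation}\label{eq:log}
\int_0^\infty\big(1-\E e^{istT}\big)e^{-s^2/2}\frac{ds}s
=\E\int_0^\infty\big(1-e^{istA}\big)e^{-s^2B/2}\frac{ds}s
=\frac1\alpha\log\frac{h(t)}{h(0)} .
\end{equation}
If $T\sim\N(0,1)$, the left side is $\frac12\log(1+t^2)$, so $h(t)=h(0)(1+t^2)^{\alpha/2}$. On the other hand, $h(t)/t^\alpha=\E\psi(1+Z/t)\to\kappa$ as $t\to\infty$. Therefore $\kappa=h(0)=\E|Z|^\alpha\Re\kappa$, which gives $\E|Z|^\alpha=1$. For $\alpha<2$ this contradicts the strict Jensen inequality $\E|Z|^\alpha<(\E Z^2)^{\alpha/2}=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:boot}}\label{app:l2}

\begin{proof}
Let $m(t)=\E e^{it'f(D_1)}$ and $\hat m(t)=G^{-1}\sum_ge^{it'f(D_g)}$. The two characteristic functions in the lemma are $\hat m^b$ and $m^b$. We have $|\hat m|\le1$ and $\E|\hat m-m|^2=(1-|m|^2)/G$. Factoring $\hat m^b-m^b$ and applying the Cauchy--Schwarz inequality,
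\[
\E|\hat m^b-m^b|^2\le\E|\hat m-m|^2\Big(\sum_{l=0}^{b-1}|m|^l\Big)^2
\le\frac{1-|m|^2}G\;b\sum_{l=0}^{b-1}|m|^{2l}\le\frac bG .
\]
Given the data, $W_1^*$ and $W_2^*$ are independent. Their joint characteristic function is therefore $\E[\hat m(t)^b\hat m(u)^b]$, which is within $2\sqrt{b/G}$ of $m(t)^bm(u)^b$. L\'evy's continuity theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:iff}}\label{app:th1}

One estimate handles the estimated coefficients in both the sample and the resamples. The ratio $c_n/a_n$ is slowly varying. By Assumption~\ref{as:side}, we can therefore fix $p\in[1,2)$ such that
\[
\E\|S_g\|^p<\infty\quad\text{and}\quad c_n\epsilon_n=O(a_n),\qquad\text{where }\epsilon_n=n^{1/p-1}.
\]
(Take $p=1$ under the second alternative.) For a list $x_1,\dots,x_n$, write $\bar x=n^{-1}\sum_ix_i$ and $|x|_2=(\sum_i\|x_i\|^2)^{1/2}$.

\begin{lemma}\label{l:resid}
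Let $(H_i,S_i)_{i\le n}$ be the sample $(n=G)$, or a resample listed with multiplicities $(n=b\to\infty$, $b/G\to0)$. Put $\xi_i=v'S_i$. Then
\begin{equation}\label{eq:orders}
n\|\bar S\|+|S|_2=o_p(n\epsilon_n),\qquad n\|\bar H-Q\|+|H|_2=O_p(c_n).
\end{equation}
Moreover, for any random vectors $u=v+O_p(c_n/n)$ and $d=o_p(\epsilon_n)$,
\begin{equation}\label{eq:replace}
n\,u'\bar S=\sum_i\xi_i+o_p(a_n),\qquad |u'(S-Hd)|_2=|\xi|_2+o_p(a_n).
\end{equation}
\end{lemma}

\begin{proof}
In the sample, $n^{-1/p}\sum_iS_i$ and $n^{-2/p}\sum_i\|S_i\|^2$ tend to zero by Fact~\ref{f:mz} with exponents $p$ and $p/2$. By Lemma~\ref{l:limit}(i), the normed sum and sum of squares of each entry of $H_i-Q$ converge in distribution. All of these are weak limits of i.i.d.\ sums, so Lemma~\ref{l:boot} gives them for a resample too.

Also $\sqrt n=O(a_n)=O(c_n)$, because $B_n$ is tight while $n^{-1}\sum_{g\le n}\xi_g^2\to\E\xi_g^2\in(0,\infty]$. Since $|H|_2\le|H-Q|_2+\sqrt n\|Q\|$, we obtain \eqref{eq:orders}.

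By the triangle inequality, the two errors in \eqref{eq:replace} are at most $n\|u-v\|\|\bar S\|$ and $\|u-v\|\,|S|_2+\|u\|\,|H|_2\|d\|$. Both are $o_p(c_n\epsilon_n)=o_p(a_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
By \eqref{eq:orders}, we may take $u=\hat v$ and $d=\hat\theta-\theta=\hat Q^{-1}\bar S$ in \eqref{eq:replace}. This gives
\begin{equation}\label{eq:full}
\frac G{a_G}(\hat\delta-\delta)=A_G+o_p(1),\qquad \frac G{a_G}\hat\sigma=\sqrt{B_G}+o_p(1).
\end{equation}
The theorem follows from Lemma~\ref{l:limit}, with $J^*$ the distribution function of $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:boot}}\label{app:th2}

\begin{proof}
\textbf{Step 1.} We find the joint limit of two replicates. Fact~\ref{f:potter} gives $c_G/G=o(c_b/b)$ and $a_G/G=o(a_b/b)$, and $\epsilon_G\le\epsilon_b$ once $b\le G$. So \eqref{eq:orders} and \eqref{eq:full} for the full sample imply
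\[
\hat Q=Q+O_p(c_b/b),\qquad \tilde\theta-\theta=o_p(\epsilon_b),\qquad \hat\delta-\delta=o_p(a_b/b).
\]
Now let bars and sums refer to the $j$-th resample. Definition \eqref{eq:boot} reads
\[
d:=\hat\theta_{b,j}-\theta=\hat Q^{-1}\bar S-\hat Q^{-1}(\bar H-\hat Q)(\tilde\theta-\theta).
\]
By \eqref{eq:orders}, the last term is $o_p(c_b\epsilon_b/b)$, which is both $o_p(\epsilon_b)$ and $o_p(a_b/b)$. This is the only place where the centering is used. Thus $d=o_p(\epsilon_b)$, and \eqref{eq:replace} with $u=\hat v$ gives
\[
b(r'\hat\theta_{b,j}-\hat\delta)=\sum_i\xi_i+o_p(a_b),\qquad b\,\hat\sigma_{b,j}=|\xi|_2+o_p(a_b).
\]
For the refitted version, the same display follows with $u=\bar H^{-1}r$ and $d=\bar H^{-1}\bar S$.

Apply Lemma~\ref{l:boot} to $f=(\xi_g/a_b,\,\xi_g^2/a_b^2)$, for which $W\dto(A,B)$. By Slutsky's theorem and the continuous mapping theorem, $(T_1^*,T_2^*)$ converges in distribution to two independent copies of $T$.

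\medskip
\noindent\textbf{Step 2.} Fix $t$ and let $I_j=\mathbf 1\{T_j^*\le t\}-J^*(t)$. The $I_j$ are exchangeable and bounded by one in absolute value. By Step~1 and continuity of $J^*$,
\[
\E\big\{\hat L_{G,b}(t)-J^*(t)\big\}^2\le\frac1M+|\E[I_1I_2]|\to0 .
\]
Applying this on a finite grid of quantiles of $J^*$, and using monotonicity between the grid points, gives $\Delta:=\sup_t|\hat L_{G,b}(t)-J^*(t)|\pto0$.

Finally, write $\hat q=\hat q(1-\gamma)$. Since $\hat L_{G,b}(\hat q-)\le1-\gamma\le\hat L_{G,b}(\hat q)$, we have $|J^*(\hat q)-(1-\gamma)|\le\Delta$. Hence
\[
\{J^*(T_G)<1-\gamma-\Delta\}\subset\{T_G\le\hat q\}\subset\{J^*(T_G)\le1-\gamma+\Delta\}.
\]
By Theorem~\ref{th:iff}, $J^*(T_G)$ is asymptotically uniform on $[0,1]$. The probabilities of both outer events therefore tend to $1-\gamma$.
\end{proof}

\section{Auxiliary Results from the Literature}\label{app:facts}

Beyond basic weak convergence theory, Appendix~\ref{app:proofs} uses only the first three textbook facts below. The fourth is used only in Appendix~\ref{app:side}.

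\begin{fact}[Feller, 1971, Section XVII.5]\label{f:stable}
If $\xi$ is attracted to a non-degenerate stable law of index $\alpha\in(1,2]$, then $\E|\xi|^p<\infty$ for $0<p<\alpha$. Moreover, i.i.d.\ copies of $\xi-\E\xi$ satisfy \eqref{eq:stable} with a sequence $a_n$ that is regularly varying with index $1/\alpha$. For $\alpha=2$ the limit is normal and $\kappa$ is real.
\end{fact}

\begin{fact}[Potter's bound; Bingham, Goldie and Teugels, 1987, Theorem 1.5.6]\label{f:potter}
If $x_n>0$ is regularly varying with index $\rho$, and $\varepsilon>0$, then $x_G/x_b\le2(G/b)^{\rho+\varepsilon}$ for all $G\ge b$ once $b$ is large enough.
\end{fact}

\begin{fact}[Marcinkiewicz--Zygmund law; Kallenberg, 2002, Theorem 4.23]\label{f:mz}
Let $x_i$ be i.i.d.\ with $\E|x_i|^p<\infty$ for some $p\in(0,2)$, and with mean zero if $p\ge1$. Then $n^{-1/p}\sum_{i\le n}x_i\to0$ almost surely.
\end{fact}

\begin{fact}[Feller, 1971, Section XVII.5]\label{f:example}
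A non-degenerate variable whose truncated second moment $\ell$ is slowly varying is attracted to the normal law. If its mean is zero, a norming $\rho_n\to\infty$ with $\rho_n^2\sim n\ell(\rho_n)$ gives the limit $\N(0,1)$. If $\eta$ is symmetric and $P(|\eta|>x)$ is regularly varying with index $-1$, then its partial sums divided by $d_n$, where $nP(|\eta|>d_n)\to1$, converge to a symmetric Cauchy law.
\end{fact}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arcones, M. A. and E. Gin\'e (1989): ``The bootstrap of the mean with arbitrary bootstrap sample size,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 25, 457--481. Additions and correction (1991), 27, 583--595.
\item Bingham, N. H., C. M. Goldie and J. L. Teugels (1987): \emph{Regular Variation}, Cambridge University Press.
\item B\"ucher, A. and I. Kojadinovic (2019): ``A note on conditional versus joint unconditional weak convergence in bootstrap consistency results,'' \emph{J. Theoret. Probab.}, 32, 1145--1165.
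\item Chiang, H. D., Y. Sasaki and Y. Wang (2025): ``Genuinely robust inference for clustered data,'' arXiv:2308.10138, version of September 22, 2025; first posted August 2023.
\item Cs\"org\H{o}, S. (1992): ``On the law of large numbers for the bootstrap mean,'' \emph{Statist. Probab. Lett.}, 14, 1--7.
\item Cuesta-Albertos, J. A. and C. Matr\'an (1998): ``The asymptotic distribution of the bootstrap sample mean of an infinitesimal array,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 34, 23--48.
\item del Barrio, E., A. Janssen and M. Pauly (2013): ``The $m(n)$ out of $k(n)$ bootstrap for partial sums of St.\ Petersburg type games,'' \emph{Electron. Commun. Probab.}, 18, no.~91.
\item Egger, P. H., T. Ji and Y. Wang (2026): ``The log of gravity under heavy tails: Why standard inference fails and how to fix it,'' arXiv:2609.18750.
\item Feller, W. (1971): \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley.
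\item Gin\'e, E., F. G\"otze and D. M. Mason (1997): ``When is the Student $t$-statistic asymptotically standard normal?'' \emph{Ann. Probab.}, 25, 1514--1531.
\item Hoeffding, W. (1948): ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, 19, 293--325.
\item Hoeffding, W. (1952): ``The large-sample power of tests based on permutations of observations,'' \emph{Ann. Math. Statist.}, 23, 169--192.
\item Hu, F. and J. D. Kalbfleisch (2000): ``The estimating function bootstrap,'' \emph{Canad. J. Statist.}, 28, 449--499.
\item Kallenberg, O. (2002): \emph{Foundations of Modern Probability}, 2nd ed., Springer.
\item Kline, P. and A. Santos (2012): ``A score based approach to wild bootstrap inference,'' \emph{J. Econometric Methods}, 1, 23--41.
\item LePage, R., M. Woodroofe and J. Zinn (1981): ``Convergence to a stable distribution via order statistics,'' \emph{Ann. Probab.}, 9, 624--632.
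\item Li, X., S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu (2026): ``Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays,'' arXiv:2611.08137.
\item Liang, K.-Y. and S. L. Zeger (1986): ``Longitudinal data analysis using generalized linear models,'' \emph{Biometrika}, 73, 13--22.
\item Logan, B. F., C. L. Mallows, S. O. Rice and L. A. Shepp (1973): ``Limit distributions of self-normalized sums,'' \emph{Ann. Probab.}, 1, 788--809.
\item Matsui, M., T. Mikosch and O. Wintenberger (2023): ``Self-normalized partial sums of heavy-tailed time series,'' arXiv:2303.17221.
\item Matsui, M., T. Mikosch and O. Wintenberger (2026): ``Moments for self-normalized partial sums,'' arXiv:2609.03728.
\item Politis, D. N. and J. P. Romano (1994): ``Large sample confidence regions based on subsamples under minimal assumptions,'' \emph{Ann. Statist.}, 22, 2031--2050.
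\end{list}}

\end{document}
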